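# Deciding Goal Preservation for Atomic Protocols with Visible Compromise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a cryptographic protocol is revised, does it still achieve every security goal that it achieved before? We study this question for *atomic* protocols, whose parameters range over atomic values, with unboundedly many sessions and a Dolev–Yao adversary. We extend Guttman's goal language by a predicate recording compromised values, and by disequality between nodes.

We prove three results. (1) Whether a transformation preserves all goals of the extended language is decidable, in doubly exponential time. The problem is EXPTIME-complete when no encryption occurs inside a key. (2) It remains decidable under universal assumptions such as freshness of nonces, provided that any value may be compromised and the new protocol is *layered*: its keys contain no encryptions and its ciphertexts flow acyclically. In that setting, checking a single goal is undecidable. (3) For the original goal language, preservation is undecidable, although a positive answer in (1) implies it.

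## 1 Introduction

Protocols are often changed after they have been analyzed. A flaw is repaired, a field is dropped, or a step is added. One can recheck a list of goals, but users may depend on goals that nobody listed. One would like to know whether the new protocol achieves *all* the goals of the old one.

Guttman [11] made this question precise. His language $\mathcal L(\Pi)$ speaks of the roles and parameters of a protocol $\Pi$, but not of its message formats, so different protocols can share a language. Its goals have the form

$$\forall \vec x.\ \Big(\phi\supset\bigvee_{1\le i\le k}\exists \vec y_i.\ \phi_i\Big),\tag{1}$$

where $\phi$ and the $\phi_i$ are conjunctions of atomic formulas. He observed that a correction to a protocol of Blanchet's appears to retain every goal, and he asked for ways to prove or refute such claims. There are infinitely many goals, with hypotheses of every size, so even a decision procedure for single goals would not settle the question.

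**Main Results.** All protocols in this paper are atomic. A *transformation* $F\colon\Pi\to\Pi'$ may change message formats, and may add parameters, steps and roles. Each execution of $\Pi'$ has a *reduct*, in which the additions are forgotten and the old formats restored. We call $F$ *sound* if every reduct is an execution of $\Pi$. The language $\mathcal L^\sharp(\Pi)$ adds to $\mathcal L(\Pi)$ a predicate $\mathtt{Leak}$ for compromise, and disequality between nodes.

- $F$ preserves all goals of $\mathcal L^\sharp(\Pi)$ iff it is sound (Thm. 4.3). Soundness is decidable, and is EXPTIME-complete if no encryption occurs inside a key (Thm. 5.4). If $F$ is unsound, a lost goal can be computed.
- Suppose the protocols also obey *policies*, such as freshness of nonces, which leave compromise unrestricted. If $\Pi'$ is layered, preservation of all goals of $\mathcal L^\sharp(\Pi)$ is still decidable (Thm. 6.2). Whether one such protocol achieves one goal is undecidable (Thm. 7.2). Here protocols can be compared even though they cannot be verified.
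- Preservation of all goals of $\mathcal L(\Pi)$ is undecidable (Thm. 7.1). Soundness is a sufficient condition for it, and confirms Guttman's observation (Cor. 4.4).

**Why a Larger Language Helps.** In the semantics of [11], a transmitted value can be kept from the adversary only if it is assumed to originate uniquely. Secrecy thus enforces freshness, and fresh values can encode computations. In $\mathcal L^\sharp(\Pi)$, "never leaked" and "chosen only once" are separate facts. As a result, counterexamples can be unfolded into trees.

**Some Related Work.** Guttman [12] gives sufficient conditions for a transformation to preserve goals, and our transformations are a simple form of his. Rowe, Guttman and Liskov [17] order protocols by the goals they achieve. Mittal and Thakkar [14] study the weakest assumptions that a single protocol needs. Hui and Lowe [13] and Nguyen and Sprenger [15] give classes of simplifications that preserve attacks. Basin and Cremers [1] make compromise events explicit and use them to rank protocols. We know of no earlier procedure that decides preservation of all goals at once.

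Durgin et al. [9] showed that secrecy with bounded messages is undecidable with fresh nonces and EXPTIME-complete without them. Our lower bounds borrow their encoding of Horn clauses as roles. Layered protocols resemble Fröschle's well-founded protocols [10], for which she decides a restricted form of secrecy. Cortier, Delaune and Sundararajan [5] decide reachability and equivalence using acyclic dependency graphs. Their graphs also restrict how keys are learned, which layering does not.

The labelled trees of Section 5 adapt a technique from Datalog containment [6, 4, 3]. The use of leaks in Section 6 is analogous to Sagiv's uniform containment [19].

**Structure of this Paper.** Section 2 gives examples and Section 3 defines the languages. Section 4 identifies preservation with soundness, and Section 5 decides it. Section 6 treats policies. Section 7 proves the undecidability results.

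**Strand Spaces.** Messages are built from *atoms* by tagged tupling and encryption $\{t\}_k$. An atom is a sorted *generator*, or a key such as $\mathsf{pk}(a)$ formed from one. We write $S\vdash t$ when the adversary can derive $t$ from $S$ and a fixed set $\mathsf{Pub}$ of public atoms. An *ingredient* of a message is a subterm reached without entering a key. Appendix A has the details.

A *role* is a finite sequence of transmissions $+t$ and receptions $-t$. Its *parameters* are the generators in it. A *protocol* is a finite set of *proper* roles, together with a *listener* role $-v$ and a *leak* role $+v$ for each sort. It is *flat* if no encryption occurs inside a key.

A *prefix* is a nonempty initial segment of a role, with atoms of the right sorts assigned to its parameters. This restriction to atoms is what "atomic" means: the indeterminates of [11] are excluded. A *strand* is a sequence of nodes labelled by a prefix, so it has a definite role. Each node $n$ has a message $\mathsf{msg}(n)$ and a prefix of its own, the one ending at $n$. An atom *originates* at $n$ if $n$ is a transmission and is the first node on its strand with that atom as an ingredient.

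## 2 Examples

In this section, names and public keys belong to $\mathsf{Pub}$.

**Blanchet's Protocol.** The protocol $\Pi$ of [2], as discussed in [11], has the roles

$$\mathit{Init}:\ +\{\{k\}_{\mathsf{sk}(a)}\}_{\mathsf{pk}(b)},\ -\{s\}_k\qquad\qquad \mathit{Resp}:\ -\{\{k\}_{\mathsf{sk}(a)}\}_{\mathsf{pk}(b)},\ +\{s\}_k.$$

Here $a,b$ are names, $k$ is a symmetric key, and $s$ is a text. A dishonest recipient can re-encrypt the signature for someone else. The correction $\Pi'$ signs the pair $(k,b)$. Unlike $\Pi$, it achieves

$$\mathtt{Resp1}(m,a,b,k)\ \supset\ \exists n.\,\mathtt{Init1}(n,a,b,k)\ \lor\ \exists n.\,\big(\mathtt{Leak}(n,\mathtt{sk}(a))\land\mathtt{Preceq}(n,m)\big).$$

**The Correction is Sound.** We use an erasure in the style of [13]. Let $\varepsilon(k,b)=k$ for every pair of a symmetric key and a name. Let $\varepsilon$ fix atoms, and commute with encryption and with all other tuples.

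Then $S\vdash t$ implies $\varepsilon(S)\vdash\varepsilon(t)$. The only adversary step needing attention is the extraction of $b$ from $(k,b)$, and $b$ is public. Moreover, $\varepsilon$ sends each message of $\Pi'$ to the corresponding message of $\Pi$, and non-public atoms originate at the same nodes in both. Hence every reduct is an execution.

**An Unsound Change.** Suppose instead that we sign after encrypting, and send $\{\{k\}_{\mathsf{pk}(b)}\}_{\mathsf{sk}(a)}$. The protocol $\Pi$ achieves

$$\mathtt{Init1}(n,a',b,k)\land\mathtt{Resp1}(m,a,b,k)\land\mathtt{Unq}(k)\land\mathtt{Non}(\mathtt{inv}(\mathtt{pk}(b)))\ \supset\ a=a',$$

since $k$ never leaves the ciphertext in which it originates. The variant loses this goal, because the adversary can strip the signature and sign with a compromised key.

## 3 Language

**Role Predicates.** For each position $j$ of each role $\rho$, the formula $\mathtt{RP}_{\rho j}(m,\vec v)$ says that $m$ is the $j$th node of a strand of role $\rho$, whose parameters so far have the values $\vec v$. For listener and leak roles we write $\mathtt{Lsn}(m,v)$ and $\mathtt{Leak}(m,v)$, suppressing the sort.

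**Shared Vocabulary.** $\mathtt{Preceq}$ denotes the causal order, and $\mathtt{Col}$ holds of nodes on one strand. $\mathtt{Non}$ and $\mathtt{Unq}$ hold of atoms assumed to originate nowhere and at most once, respectively. Terms are built from variables by $\mathtt{pk}$, $\mathtt{sk}$ and $\mathtt{inv}$. Variables range over nodes and atoms. An atomic formula containing an undefined term is false.

**Definition 3.1.**

1. $\mathcal L^\sharp(\Pi)$ is the first order language with equality and this vocabulary. $\mathcal L(\Pi)$ omits $\mathtt{Leak}$.
2. A *goal* is a sentence (1) in which every variable of $\vec x$ occurs in a role predicate of $\phi$.
3. An *extended goal* is a goal of $\mathcal L^\sharp(\Pi)$ whose $\phi_i$ may also contain disequalities $m\ne n$ between nodes.

## 4 Skeletons, Transformations, and Preservation

**Definition 4.1.** A *preskeleton* consists of finitely many strands, a partial order $\preceq$ on their nodes that contains the strand order, and finite sets $\mathsf{non},\mathsf{unique}$ of non-public atoms. It is a *skeleton* if members of $\mathsf{non}$ originate nowhere and members of $\mathsf{unique}$ originate at most once. Leak strands count as points of origination.

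A reception is *realized* if its message is derivable from the transmissions preceding it. An *execution* is a skeleton in which every reception is realized.

Preskeletons interpret $\mathcal L^\sharp(\Pi)$ as described in Section 3. A protocol *achieves* a sentence if all its executions satisfy it.

**The Original Semantics.** In a skeleton without leak strands, call an atom *free* if it is not in $\mathsf{non}$, and is not a member of $\mathsf{unique}$ that originates. As in [11], call such a skeleton *realized* if each reception is derivable from earlier transmissions and free atoms.

These are exactly the results of deleting the leak strands from executions. Indeed, a leaked atom is free after the deletion. Conversely, we may add one initial leak strand for each free atom that is used. Whenever we speak of $\mathcal L(\Pi)$, we evaluate its sentences after deleting the leak strands. With $\mathsf{Pub}=\emptyset$, this gives the adversary of [11].

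**Definition 4.2.** A *transformation* $F\colon\Pi\to\Pi'$ maps the proper roles of $\Pi$ injectively to proper roles of $\Pi'$, and fixes the listener and leak roles. It maps the positions of each role $\rho$ to positions of $F(\rho)$, strictly increasingly and preserving direction. Every parameter occurring in $\rho$ up to position $j$ must occur in $F(\rho)$ up to the image of $j$.

A node or prefix $e$ of $\Pi'$ is *visible* if its (last) position is in the image of $F$. In that case $\mathsf{old}(e)$ is the corresponding message of $\Pi$, with the same parameter values. The *reduct* $F^*\mathbb B$ of a preskeleton $\mathbb B$ consists of its visible nodes, read as nodes of $\Pi$. It has the induced order and the same sets $\mathsf{non},\mathsf{unique}$.

$F$ is *sound* if the reduct of every execution of $\Pi'$ is an execution of $\Pi$. It *preserves* a sentence achieved by $\Pi$ if all those reducts satisfy it.

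**Theorem 4.3.** *For a transformation $F\colon\Pi\to\Pi'$ of atomic protocols, the following are equivalent.*

1. *$F$ is sound.*
2. *$F$ preserves every sentence of $\mathcal L^\sharp(\Pi)$ that $\Pi$ achieves.*
3. *$F$ preserves every extended goal that $\Pi$ achieves.*
4. *The same holds for goals of $\mathcal L^\sharp(\Pi)$ with no disequalities but countably many disjuncts.*

*They imply that $F$ preserves every sentence of $\mathcal L(\Pi)$ that $\Pi$ achieves.*

**Proof:** Clause 1 implies all the other assertions immediately, and Clause 2 implies Clause 3. So let $\mathbb A$ be a reduct that is not an execution. We construct goals that $\Pi$ achieves and $\mathbb A$ violates.

*Case 1: $\mathbb A$ is not a skeleton.* Suppose $v\in\mathsf{unique}$ originates at distinct nodes $n_1,n_2$. Let $\phi_1,\phi_2$ be the role predicates for their positions, with disjoint variables and with node variables $m_1,m_2$. Parameters take atomic values, so the role's message at $n_i$ has an atomic ingredient $t_i$ whose value is $v$. Let $T_i$ contain the atomic ingredients of the earlier messages of that role. None of them has value $v$. Thus $\mathbb A$ violates

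$$\phi_1\land\phi_2\land t_1=t_2\land\mathtt{Unq}(t_1)\ \supset\ m_1=m_2\lor\bigvee_{i=1,2}\ \bigvee_{u\in T_i}t_i=u,$$

which holds in every skeleton of $\Pi$. If instead $v\in\mathsf{non}$ originates at $n_1$, use $\phi_1\land\mathtt{Non}(t_1)\supset\bigvee_{u\in T_1}t_1=u$.

*Case 2: a reception $n$ of $\mathbb A$, at position $j$ of role $\rho$, is not realized.* A *support* is a skeleton $\mathbb C$ of $\Pi$ with a realized node $c$ at this position. As in shape analysis sentences [16], we describe it by a formula $\delta_{\mathbb C,c}(m)$. Take a variable for each node and each generator of $\mathbb C$, using $m$ for $c$. Conjoin the role predicates of all the nodes and the formulas $\mathtt{Preceq}(x,m)$ for $x\prec c$. Then quantify every variable but $m$ existentially.

No $\delta_{\mathbb C,c}$ holds of $n$ in $\mathbb A$. A satisfying assignment would define a substitution sending $\mathsf{msg}(c)$ to $\mathsf{msg}(n)$. It would also send the messages transmitted before $c$ to messages transmitted before $n$. By Lemma A.1(1), $n$ would be realized.

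Hence $\mathbb A$ violates the goal $\mathtt{RP}_{\rho j}(m,\vec v)\supset\bigvee\delta_{\mathbb C,c}(m)$, where the disjunction is over all supports. $\Pi$ achieves this goal, since an execution is a support for each of its own nodes at that position. This refutes Clause 4.

For Clause 3, let $\mathbb A$ have $M$ nodes. Keep the disjuncts for supports with at most $M$ nodes, of which there are finitely many up to renaming variables. Replace the others by one disjunct asserting that there are $M+1$ distinct nodes. $\Pi$ still achieves the goal, and $\mathbb A$ still violates it. ∎

Suppose some number $b$ bounds how many transmissions of $\Pi$ are needed to derive any one received message. Then supports with at most $b+1$ strands suffice. For such $\Pi$, finite goals without disequalities already characterize soundness.

**Corollary 4.4.** *The correction of Blanchet's protocol achieves every goal of $\mathcal L(\Pi)$ that the original achieves.*

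**Proof:** With public names, this follows from Section 2 and Thm. 4.3. With $\mathsf{Pub}=\emptyset$, take a realized skeleton of $\Pi'$. Its free atoms are free in the reduct. Any name its adversary can derive is free or originates somewhere, and so is outside $\mathsf{non}$. That name is free in the reduct, where no name originates. Thus $\varepsilon$ again translates derivations, and the reduct is a realized skeleton. ∎

## 5 Deciding Soundness

Fix $F\colon\Pi\to\Pi'$, and let $N$ be the size of the input. We treat a prefix as a transmission or reception according to its last node, and $\mathsf{msg}(e)$ is the message of that node.

**Runs.** A *run* is a sequence of distinct prefixes of $\Pi'$, in which each prefix comes after its proper initial segments and each reception is derivable from the earlier transmissions.

An execution yields a run: list its nodes in an order extending $\preceq$, replace them by their prefixes, and drop repetitions. Conversely, take a run and a list of its members, possibly with repetitions, such that every member is an initial segment of a listed one. Create a strand for each entry of the list. Put $x\prec y$ when the prefix of $x$ comes strictly before that of $y$ in the run. Then every reception is realized.

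**Lemma 5.1.** *$F$ is unsound iff one of the following holds.*

- **(R)** *Some run ends in a visible reception $e_0$, and $\mathsf{old}(e_0)$ is not derivable from the messages $\mathsf{old}(e)$ of the run's visible transmissions.*
- **(O)** *There are a run and a non-public atom $v$ with two properties. The members on which $v$ originates are all initial segments of one prefix. Also, $v$ originates on the reduct of some member $e$, but not on $e$.*

**Proof:** If a reduct $F^*\mathbb B$ has an unrealized node $n$, form a run from the nodes $\preceq n$ and cut it off at the prefix of $n$. This gives (R).

If $F^*\mathbb B$ is not a skeleton, some non-public $v$ originates at most once in $\mathbb B$, and on more strands in $F^*\mathbb B$ than in $\mathbb B$. The run obtained from $\mathbb B$ gives (O).

Conversely, given (R), list every member and take $\mathsf{non}=\mathsf{unique}=\emptyset$. Given (O), list every member on which $v$ does not originate, listing $e$ twice. Add the longest member on which $v$ originates, if there is one. With $\mathsf{unique}=\{v\}$ and $\mathsf{non}=\emptyset$ we obtain an execution, and $v$ originates twice in its reduct. ∎

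**Deciding (O).** Let $g$ be the generator in $v$. Consider the substitution that fixes $g$ and sends every other generator to one fixed generator of its sort, different from $g$. It maps runs to runs, after dropping repetitions, and $v$ is the only atom that it maps to $v$. So (O) has a witness over six generators if it has one at all.

There are $2^{O(N)}$ prefixes over these generators. For each $v$ and each prefix $e^*$, allow the prefixes on which $v$ does not originate, and the initial segments of $e^*$. Extend a run by allowed prefixes for as long as possible. Derivability is monotone, so the result contains every member of every such run. We then look for $e$ in it. This takes time $2^{O(N)}$.

**Proof Trees.** We cannot decide (R) by identifying generators, since that may make $\mathsf{old}(e_0)$ derivable. We separate them instead.

Let $U$ be the set of subterms of messages of prefixes of $\Pi'$. It contains every atom. Consider the following ground Horn clauses.

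1. $\mathsf{Run}(e)\leftarrow\mathsf{Run}(e^-),\ \mathsf{Has}(\mathsf{msg}(e))$, where $e^-$ is $e$ without its last node. The first premise is omitted if $e$ has length one, and the second if $e$ is a transmission.
2. $\mathsf{Has}(\mathsf{msg}(e))\leftarrow\mathsf{Run}(e)$, for each transmission $e$.
3. $\mathsf{Has}(u)\leftarrow\mathsf{Has}(u_1),\dots,\mathsf{Has}(u_r)$, for each adversary step within $U$; and $\mathsf{Has}(a)$, for each $a\in\mathsf{Pub}$.

Each clause involves at most $N$ generators. Fix a visible reception $e_0$. Put $t=\mathsf{old}(e_0)$ and $X_0=\mathsf{gen}(e_0)$, the set of its generators. For a proof tree $T$, let $S(T)$ contain $\mathsf{old}(e)$ for each visible transmission $e$ such that $\mathsf{Run}(e)$ occurs in $T$. Then

$$\text{(R) holds for } e_0\quad\text{iff}\quad \mathsf{Run}(e_0)\text{ has a proof tree }T\text{ with }S(T)\nvdash t.\tag{2}$$

To see this, note that each member of a run has a proof tree using only members of that run, by induction and Lemma A.1(2). Conversely, list the $\mathsf{Run}$ facts of $T$ in post-order, drop repetitions, and stop at $e_0$. The result is a run.

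**Certificates.** Next we certify $S(T)\nvdash t$ by local conditions. The *components* of a message are its maximal subterms that are not tuples. A set $\Lambda$ *covers* a message if it contains all its components.

Let $\mathcal R$ consist of all atoms, all encryptions occurring in $t$, and all encryptions occurring inside a key in a prefix of $\Pi$. Let $\mathcal R[X]$ consist of the members of $\mathcal R$ whose generators lie in $X$. For $\Lambda\subseteq\mathcal R$ we make two definitions.

- $\Lambda$ is *closed over* $X$ if it contains each public atom in $\mathcal R[X]$, and each $\{p\}_k\in\mathcal R[X]$ such that $\Lambda$ covers $p$ and $k$.
- A message $u$ is *harmless* for $\Lambda$ if each component $c$ of $u$ meets two conditions. If $c\in\mathcal R$, then $c\in\Lambda$. If $c=\{p\}_k$ and $\Lambda$ covers $k^{-1}$, then $p$ is harmless.

Closure over $X$ depends only on $\Lambda\cap\mathcal R[X]$. Harmlessness of $u$ depends only on $\Lambda\cap\mathcal R[\mathsf{gen}(u)]$.

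**Lemma 5.2.** *Let $S$ be a set of messages of prefixes of $\Pi$.*

1. *If $S\nvdash t$, then some $\Lambda$ is closed over every $X$, makes every member of $S$ harmless, and does not cover $t$.*
2. *Suppose $\Lambda$ is closed over $\mathsf{gen}(u)$ for each $u\in S\cup\{t\}$, makes every member of $S$ harmless, and does not cover $t$. Then $S\nvdash t$.*

**Proof:** 1. Let $\Lambda=\{c\in\mathcal R: S\vdash c\}$. Covered messages are derivable, so $\Lambda$ is closed and does not cover $t$. Every derivable message is harmless, by induction on its size.

2. Suppose $S\vdash t$, and take a derivation as in Lemma A.1(2). We show inductively that all its messages are harmless. Observe that a harmless message whose components lie in $\mathcal R$ is covered.

Members of $S$ are harmless by assumption, and the public atoms used are harmless by closure. Forming and splitting tuples preserve harmlessness.

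Suppose $c=\{p\}_k$ is built from harmless $p$ and $k$. The second condition on $c$ holds because $p$ is harmless. If $c\in\mathcal R$, the components of $p$ and $k$ lie in $\mathcal R$, so both are covered. As $c$ is a subterm of a member of $S\cup\{t\}$, closure gives $c\in\Lambda$.

Suppose a harmless $\{p\}_k$ is decrypted with a harmless $k^{-1}$. This encryption occurs in a prefix of $\Pi$, so the components of $k^{-1}$ lie in $\mathcal R$. Thus $k^{-1}$ is covered, and $p$ is harmless.

So $t$ is harmless. Its components lie in $\mathcal R$, so it is covered, a contradiction. ∎

**Labelled Trees.** The *scope* of a clause or fact is the set of its generators together with $X_0$. A *label* for a clause with scope $X$ is a set $\Lambda\subseteq\mathcal R[X]$ that is closed over $X$ and does not cover $t$. If the head of the clause is $\mathsf{Run}(e)$ for a visible transmission $e$, we also require $\mathsf{old}(e)$ to be harmless for $\Lambda$.

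A fact with scope $Y$ in that clause inherits the label $\Lambda\cap\mathcal R[Y]$. A *labelled tree* is a proof tree with a label on each clause occurrence, in which each fact inherits the same label from the clause proving it and the clause using it.

Let $V$ consist of $X_0$ and $N$ further generators of each sort.

**Lemma 5.3.** *The following are equivalent: (a) (R) holds for $e_0$; (b) $\mathsf{Run}(e_0)$ has a labelled tree; (c) it has a labelled tree using only generators in $V$.*

**Proof:** For (a) ⇒ (b), take $T$ from (2) and $\Lambda$ from Lemma 5.2(1). Label each clause of scope $X$ by $\Lambda\cap\mathcal R[X]$.

For the other implications we rename generators. Sort-preserving permutations that fix $X_0$ pointwise preserve clauses, labels and $\mathcal R$. Say that a clause *introduces* those of its generators that are outside the scope of its head. We may apply to any subtree a permutation fixing the scope of its root fact pointwise. This fixes that fact and its label, so the result is again a labelled tree. Working from the root toward the leaves, we can thus give the generators introduced by each clause any distinct names, of the same sorts, outside the scope of its head.

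There are always enough such names in $V$. So (b) ⇒ (c), and the converse is trivial.

For (b) ⇒ (a), use new names each time, so that each generator outside $X_0$ is introduced by just one clause occurrence. Call the resulting tree $T$. The clause occurrences whose scopes contain a given generator now form a connected subtree. The generator also lies in the scope of the fact on each edge of that subtree.

Intersections of subtrees are connected. So for each $c\in\mathcal R$, the same holds of the clause occurrences whose scopes contain $\mathsf{gen}(c)$. Their labels therefore all agree on whether they contain $c$.

Let $\Lambda$ be the union of all the labels. We have shown that the label of each clause of scope $X$ is exactly $\Lambda\cap\mathcal R[X]$. Each $\mathsf{old}(e)\in S(T)$ has its generators in the scope of a clause with head $\mathsf{Run}(e)$, and $\mathsf{gen}(t)\subseteq X_0$. Hence $\Lambda$ meets the hypotheses of Lemma 5.2(2). So $S(T)\nvdash t$, and (2) gives (a). ∎

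**Theorem 5.4.** *It is decidable in doubly exponential time whether a transformation $F\colon\Pi\to\Pi'$ of atomic protocols preserves all extended goals that $\Pi$ achieves. If it does not, a lost goal and a counterexample can be computed. For flat $\Pi$ the problem is EXPTIME-complete, and it is hard even when $\Pi'$ is also flat.*

**Proof:** *Upper bounds.* By Thm. 4.3 and Lemma 5.1, it remains to decide (R). Up to permutation there are $2^{O(N\log N)}$ choices of $e_0$. For each, there are at most $2^{O(N\log N)}\cdot2^{|\mathcal R[V]|}$ labelled clauses over $V$. Read them as propositional Horn clauses on labelled facts. Condition (c) of Lemma 5.3 is then decidable in time polynomial in their number.

In general $|\mathcal R[V]|\le2^{O(N\log N)}$. If $\Pi$ is flat, $\mathcal R[V]$ contains only atoms and subterms of $t$, so $|\mathcal R[V]|=O(N)$. The constructions of the counterexample and the lost goal given above are effective.

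*Lower bound.* It is EXPTIME-hard to decide whether a Datalog program $P$ with constants $0,1$ derives a nullary atom $G$ [7]. We may assume that each variable in the head of a rule occurs in its body, by adding a predicate true of $0$ and $1$.

Let all parameters be symmetric keys. Encode $Q(\vec s)$ as $\{Q(x_0,x_1,\vec s^{\,*})\}_{x_1}$, where $Q$ is a tag and $\vec s^{\,*}$ replaces $0,1$ by the parameters $x_0,x_1$. For each rule, both protocols have a role that receives the encoded body, if any, and transmits the encoded head. There is one more role, consisting of a single reception. In $\Pi'$ it receives $x_0$ and the encoding of $G$. In $\Pi$ it receives $(x_0,x_1)$. Let $F$ match corresponding roles. Then (O) fails, and (R) can hold only at this last role.

If $P$ derives $G$, follow the derivation with $x_0\ne x_1$ and leak $x_0$. Every other transmission is encrypted under $x_1$, so $x_1$ is not derivable and (R) holds.

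Conversely, suppose (R) holds with values $x_0,x_1$. The two protocols make the same transmissions, so $x_0$ is derivable and $x_1$ is not. In particular $x_0\ne x_1$. By Lemma A.1(3), each received encryption under $x_1$ was transmitted earlier. By induction along the run, each transmitted $\{Q(x_0,x_1,\dots)\}_{x_1}$ encodes a ground consequence of $P$. So $P$ derives $G$. ∎

## 6 Fresh Values

A sound transformation preserves goals under any first order assumptions, by Thm. 4.3(2). However, a change may be safe *only because* nonces are fresh. The trees of Section 5 copy strands, so they cannot detect this. We now build such assumptions into the protocols, in the manner of the trust axioms of [8].

**Policies.** A *policy* $\Gamma$ is a finite set of goals without existential variables, whose predicates are those of proper roles, $\mathtt{Preceq}$, $\mathtt{Col}$ and equality. For instance,

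$$\mathtt{Init1}(m,a,b,k)\land\mathtt{Init1}(n,a',b',k)\ \supset\ m=n$$

says that initiators never reuse a key.

A *$\Gamma$-execution* is an execution that satisfies $\Gamma$ and has $\mathsf{non}=\mathsf{unique}=\emptyset$. Policies do not mention leaks, so even a fresh value may be compromised. A goal lists in its conclusion the compromises that excuse a failure, as in Section 2.

**Definition 6.1.** A protocol is *layered* if it is flat and its role positions can be ranked so that:

1. ranks increase strictly along each role; and
2. if an encryption in a transmission and an encryption in a reception have a common instance, then the transmission has the lower rank.

A flat Alice-and-Bob narration is layered if each encryption has its own tag and occurs in only one message. Give the sending and the receipt of message $i$ the ranks $2i-1$ and $2i$. The same ranks work, without tags, for the protocols of Section 2 and for Needham–Schroeder–Lowe.

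**Theorem 6.2.** *Let $F\colon\Pi\to\Pi'$ be a transformation of atomic protocols with policies $\Gamma,\Gamma'$, where $\Pi'$ is layered. It is decidable, in coNEXPTIME, whether every extended goal true in all $\Gamma$-executions of $\Pi$ is true in the reducts of all $\Gamma'$-executions of $\Pi'$.*

**Proof:** Call a $\Gamma'$-execution *bad* if its reduct is not a $\Gamma$-execution. If none is bad, no goal is lost. If one is bad, we lose either a member of $\Gamma$ or the goal from Case 2 of Thm. 4.3.

From a bad $\mathbb B$ we construct a bad execution with $2^{O(N\log N)}$ nodes, where $N$ now includes the sizes of the policies. Such an execution can be guessed and checked in exponential time. Note that $\Gamma'$ survives deleting or shortening strands, with the induced order. It also survives adding initial leaks and a final listener.

If $F^*\mathbb B$ violates $\Gamma$, keep the at most $N$ strands involved in one violation, and leak all their atoms initially. The result is bad.

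Otherwise $F^*\mathbb B$ has an unrealized node $n$. Let $S$ be the set of messages transmitted before $n$ in $F^*\mathbb B$, and let $D$ be the set of atoms derivable from $S$. The idea is that leaking atoms of $D$ cannot help to realize $n$.

A *$D$-part* of a message is anything obtained from it by splitting tuples and by decrypting with keys that $D$ covers. Call a transmission of $\mathbb B$ *revealing* if one of its $D$-parts is an atom outside $D$. We use the following fact.

> (∗) Every message derivable from non-revealing transmissions can be built from their $D$-parts and $D$ by tupling and encryption alone.

Indeed, the messages so built include the transmissions and $\mathsf{Pub}$, and they are closed under splitting. All atoms among them lie in $D$. They are also closed under decryption. This is clear for an encryption that was built. An encryption that is a $D$-part has a key containing no encryptions. So if its decryption key can be built, $D$ covers that key, and the plaintext is a $D$-part.

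If no transmission before $n$ is revealing, put $n_0=n$. Otherwise let $n_0$ be a minimal revealing transmission before $n$, with an atom $v\notin D$ as a $D$-part. In either case no transmission before $n_0$ is revealing.

Let $y\preceq n_0$ be a reception. By (∗), $\mathsf{msg}(y)$ is built from atoms of $D$ and at most $N$ encryptions, each a $D$-part of a transmission before $y$. Choose these transmissions and call them the *suppliers* of $y$. By layering, they have lower rank than $y$.

Let $W$ be the least set containing $n_0$ and closed under strand predecessors and suppliers. Each node calls directly for at most $N+1$ others, all of lower rank. There are $O(N)$ ranks, so $|W|\le2^{O(N\log N)}$.

Form $\mathbb B'$ from $W$ with the induced order. Add an initial leak of each atom of $D$ whose generator occurs in $W$. If $n_0\ne n$, also add a listener for $v$ after $n_0$. All receptions are realized, so $\mathbb B'$ is a $\Gamma'$-execution.

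Every message transmitted in $F^*\mathbb B'$ lies in $S\cup D$, and so is derivable from $S$. If $n_0=n$, then $n$ is unrealized in $F^*\mathbb B'$, since $S\nvdash\mathsf{old}(n)$. Otherwise the listener is unrealized, since $S\nvdash v$. Thus $\mathbb B'$ is bad. ∎

## 7 Undecidable Problems

Both proofs use Post's correspondence problem. An instance is a list of pairs $(u_i,v_i)$ of nonempty words over $\{0,1\}$. By a *solution* we mean an index sequence $I$ such that $u_I=v_I$ and this word ends in $0$. Existence of a solution is undecidable, since the usual problem is answered by asking this of an instance and of its copy with $0$ and $1$ exchanged.

Each role below has a symmetric key parameter $K$, and $[t]$ abbreviates $\{t\}_K$. The message $[\mathit{cell}_a(n,p)]$ represents a link from $p$ to $n$ carrying the letter $a$. For $u=a_1\cdots a_r$, let $\mathit{path}(x,u,x')$ be the tuple of messages $[\mathit{cell}_{a_l}(y_l,y_{l-1})]$. Here $y_0=x$, $y_r=x'$, and the other $y_l$ are new parameters. A *chain* is a sequence of complete cell strands whose links are consecutive.

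**Theorem 7.1.** *It is undecidable whether $\Pi'$ achieves every goal of $\mathcal L(\Pi)$ that $\Pi$ achieves, even for flat atomic protocols that have the same language and differ in one reception.*

**Proof:** Let all parameters be symmetric keys. The proper roles of $\Pi'$ are:

$$\begin{array}{ll}
\mathit{Root}:&+([\mathit{node}(z)],\,[\mathit{pair}(z,z)])\\
\mathit{Cell}_a:&+[\mathit{node}(n)],\quad -[\mathit{node}(p)],\quad +([\mathit{cell}_a(n,p)],\,\{n\}_p)\\
\mathit{Tile}_i:&-([\mathit{pair}(x,y)],\,\mathit{path}(x,u_i,x'),\,\mathit{path}(y,v_i,y')),\quad +[\mathit{pair}(x',y')]\\
\mathit{Final}:&-([\mathit{pair}(x,x)],\,[\mathit{cell}_0(x,p)]).
\end{array}$$

$\Pi$ is the same, except that $\mathit{Final}$ also receives $x$ in the clear. Note that $z$ and $n$ always originate at the first node of their strands.

1. Suppose there is no solution. We show that every realized skeleton of $\Pi'$ is realized for $\Pi$, so that no goal is lost. Consider a $\mathit{Final}$ node. Let $S$ contain the earlier transmissions and the free atoms. We need $S\vdash x$, which is clear if $S\vdash K$.

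Otherwise, every message $[t]$ received up to this node was transmitted earlier. By induction, for each $[\mathit{pair}(x,y)]$ transmitted so far, there are a root strand with value $z$ and a sequence $I$ such that earlier chains spell $u_I$ from $z$ to $x$ and $v_I$ from $z$ to $y$. So we have two chains from $z$ to our $x$. Follow them backward from $x$ for as long as they use the same strands.

If they do not end together, we reach a value $c$ that originates on two strands, namely two cell strands or a cell strand and the root. If they do end together, then $u_I=v_I$, and this word is empty or ends in $1$. Then $x$ originates on the root or on a $\mathit{Cell}_1$ strand. It also originates on the strand that sent $[\mathit{cell}_0(x,p)]$, and we put $c=x$.

In both cases $c$ originates twice. It is therefore in neither $\mathsf{non}$ nor $\mathsf{unique}$, so it is free. The messages $\{n\}_p$ on the shared strands then yield $x$.

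2. Suppose there is a solution, with word $a_1\cdots a_r$. Let $\phi$ describe the following strands, all with key $K$: a root with value $n_0$; complete $\mathit{Cell}_{a_l}$ strands linking $n_{l-1}$ to $n_l$; and a $\mathit{Final}$ strand with $x=n_r$. Let $\phi$ also assert $\mathtt{Non}(K)$ and each $\mathtt{Unq}(n_l)$. Following the solution with distinct values gives an execution of $\Pi'$ satisfying $\phi$. We show that $\Pi$ achieves $\phi\supset\mathtt{false}$.

Take an execution of $\Pi$ satisfying $\phi$, and let $Z$ be the set of values of $K,n_0,\dots,n_r$. Call a message *protected* if every ingredient occurrence of a member of $Z$ lies within an encryption whose key is in $Z$. Adversary steps preserve protection. The $\mathit{Final}$ message is unprotected, so there is a minimal unprotected node, and it is a transmission. It is not a leak, because $K$ originates nowhere and each $n_l$ originates only on the strand named in $\phi$.

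Suppose its unprotected component is $\{n\}_p$. Then $n\in Z$ originates on this strand, so the strand is named in $\phi$. Hence $p\in Z$, a contradiction.

Otherwise the component is bracketed. It has an ingredient $w\in Z$, and the key parameter of the strand is outside $Z$. Every earlier message on the strand is bracketed with that same key, so by minimality none has $w$ as an ingredient. Thus $w$ originates here, and the strand is named in $\phi$. Its key is then $K\in Z$, again a contradiction. ∎

**Theorem 7.2.** *It is undecidable whether a given extended goal holds in all $\Gamma$-executions of a layered atomic protocol, even when $\Gamma$ asserts only that certain values are never chosen twice.*

**Proof:** Now let every parameter other than $K$ be a nonce. The proper roles are:

$$\begin{array}{ll}
\mathit{Root}:&+([\mathit{node}(z)],\,[\mathit{pair}(z,z,j)],\,j)\\
\mathit{Cell}_a:&+[\mathit{node}(n)],\quad -[\mathit{node}(p)],\quad +[\mathit{cell}_a(n,p)]\\
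\mathit{Mate}:&-([\mathit{node}(x)],\,[\mathit{node}(y)]),\quad +[\mathit{pair}(x,y,j)]\\
\mathit{Tile}_i:&-([\mathit{pair}(x,y,j)],\,j,\,\mathit{path}(x,u_i,x'),\,\mathit{path}(y,v_i,y'),\,[\mathit{pair}(x',y',j')]),\quad +j'\\
\mathit{Final}:&-([\mathit{pair}(x,x,j)],\,j,\,[\mathit{cell}_0(x,p)]).
\end{array}$$

The ranks $(0)$, $(0,1,2)$, $(1,2)$, $(3,4)$, $(3)$ show that the protocol is layered. The policy says that the values $z$ and $n$ of distinct root and cell strands are distinct, and likewise the values $j$ of distinct root and mate strands. The goal says that if a $\mathit{Final}$ node occurs, then some leak occurs.

A solution gives a counterexample: build its chain, mate the successive pairs of positions, and run the tiles.

Conversely, take a $\Gamma$-execution with a $\mathit{Final}$ node and no leaks. No symmetric key is derivable. So received ciphertexts were transmitted earlier, and nonces received in the clear were sent in the clear.

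We claim that whenever $j$ is sent in the clear, the unique strand choosing $j$ sent some $[\mathit{pair}(x,y,j)]$, where chains from a common root spell $u_I$ to $x$ and $v_I$ to $y$ for some $I$. For a root, take $I$ empty. For a tile, apply the induction hypothesis to the $j$ it received, and extend the chains by its two paths.

At the $\mathit{Final}$ node we therefore have two chains from one root to $x$. Each value is chosen by at most one root or cell strand, so the chains coincide, and their last strand is a $\mathit{Cell}_0$ strand. Thus $I$ is a solution. ∎

**Conclusion.** For atomic protocols, whether a change keeps every goal is undecidable in the original goal language. It becomes decidable once goals can mention compromise and distinguish nodes. For layered protocols it stays decidable under freshness assumptions that make verification itself undecidable.

We have not treated parameters ranging over arbitrary messages, or algebraic operators such as Diffie–Hellman exponentiation. We also leave open whether the doubly exponential and coNEXPTIME bounds are optimal.

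## A Messages and Derivations

There are five sorts: names, nonces, texts, symmetric keys and asymmetric keys. Each has infinitely many generators. The atoms are the generators, the asymmetric keys $\mathsf{pk}(a)$ and $\mathsf{sk}(a)$ for names $a$, and the formal inverses of asymmetric keys, with $(k^{-1})^{-1}=k$. Each atom contains one generator, and each generator occurs in at most five atoms.

Messages are freely built from atoms by tagged tuples $f(t_1,\dots,t_r)$ and encryptions $\{t\}_k$. Tuples written without a tag carry a default one. Any message may serve as a key, and every message other than an asymmetric key is its own inverse. We write $\mathsf{gen}(t)$ for the set of generators in $t$. A *substitution* maps generators to atoms of the same sort and extends homomorphically.

The set $\mathsf{Pub}$ is either empty or consists of $a$, $\mathsf{pk}(a)$ and $\mathsf{sk}(a)^{-1}$ for all names $a$. Every theorem holds for both choices. The adversary starts from $S\cup\mathsf{Pub}$. Its steps are forming tuples, splitting them, encrypting, and decrypting $\{p\}_k$ with $k^{-1}$. The following facts are standard; see e.g. [18].

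**Lemma A.1.** *Suppose $S\vdash t$.*

1. *$\alpha(S)\vdash\alpha(t)$ for every substitution $\alpha$.*
2. *Some derivation uses only subterms of members of $S\cup\{t\}$ and their inverses. In particular, $\vdash$ is decidable in polynomial time.*
3. *If $\{p\}_k$ is an ingredient of $t$ and $S\nvdash k$, then it is an ingredient of a member of $S$.*

**Proof:** Clauses 1 and 3 follow by induction on derivations.

For Clause 2, take a smallest derivation tree. In it, no message is built and then immediately taken apart. By induction from the leaves, every message taken apart is a subterm of a member of $S$. Every decryption key is therefore the inverse of such a subterm. Any other message is $t$, or is an immediate subterm of the message built from it in the next step. The claim follows by induction from the root, since a compound key is its own inverse. ∎
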